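# On the Turing Completeness of Unreliable Agents: With a Search Tool, Linearly Many Calls Suffice at Every Error Rate below One Half

Claude

*Autonomous unpublished manuscript*

## Abstract

A fixed transformer becomes Turing complete when placed in a loop with memory and simple tools, but the standard constructions assume that it never errs. The usual remedy for errors is a trusted vote on every step, which multiplies the number of model calls by the logarithm of the running time. We show that an agent with a search tool can simulate Turing machines without the vote and without the logarithm.

Our agent has a read-only input and finitely many text files. In each round, a tool answers a fixed list of substring queries, and the model appends or erases one letter. Every call may be wrong, in an adaptively chosen way, with conditional probability up to $\varepsilon<1/2$. Storage, the one-letter limit, and the stop and output tools are assumed reliable. For every Turing machine and every fixed $\varepsilon<1/2$ and $\delta>0$, one such agent returns the correct output with probability at least $1-\delta$ after $O(t+n)$ calls, for all input lengths $n$ and running times $t$. The model can be a finite-precision transformer sampled at a fixed temperature. Conversely, if the input reaches the memory only through the model, then no agent tolerates $\varepsilon\ge1/2$, and for $\varepsilon>0$ an agent whose prompts depend on boundedly many input letters needs $\Omega(n\log n)$ calls for parity.

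## 1 Introduction

Language models increasingly work as agents: they are called many times, keep their state in external memory, and reach that memory through tools. Qiao et al. (2026) give a theoretical reason for this design. In their setting, a single fixed finite-precision transformer is not Turing complete, whereas an agent built from such transformers simulates any Turing machine with a constant number of calls per step.

That result needs every call to be correct. If a call can be wrong with probability $\varepsilon$, the probability of completing $t$ steps can fall to $(1-\varepsilon)^t$. Sampling at a fixed positive temperature already introduces such errors, and in the experiments of Qiao et al. the accuracy of the agents falls as the computation grows.

The standard response is to let the surrounding software take a vote on each step. This costs order $t\log t$ calls (Meyerson et al., 2025; Zhao et al., 2026), and it relies on that software to count the votes and keep track of the computation. We first ask which of the costs of unreliability cannot be avoided.

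**Question 1. What limits does a constant error rate place on an agent?**

We consider agents in which information passes from the input to the memory only through the model's answers. Without some such condition, the tools could do the whole computation and ignore the model. Two classical arguments then give the following limits (Theorems 4.1 and 4.2).

**Theorem 1.1 (Informal).** *(1) No such agent is Turing complete against all models of error rate $1/2$. (2) At any positive error rate, such an agent needs $\Omega(n\log n)$ calls for the parity of $n$ bits if each prompt depends on boundedly many input letters. This holds even with flawless voting.*

The second limit concerns how an agent reads. Practical agents also search their files, and one bit returned by a search can depend on a long string.

**Question 2. Can an agent with a search tool tolerate a constant error rate and still use only a constant number of calls per step?**

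Our main result is that it can, throughout the range left open by Theorem 1.1 (Theorem 5.1).

**Theorem 1.2 (Informal).** *Consider agents that read by substring search and write one letter per call, with reliable storage and reliable stop and output tools. For every Turing machine, every error rate $\varepsilon<1/2$ and every $\delta>0$, one such agent computes the machine's output with probability at least $1-\delta$ in $O(t+n)$ calls. Here $n$ is the input length and $t$ the running time, and the agent is given no bound on either.*

In such a run, a constant fraction of the calls may be wrong, including stretches of order $\log t$ consecutive calls. A wrong call may alter any file, including those that hold the program counter. The tools count no votes and undo no edits, so the unreliable model makes every repair itself.

The paper makes three contributions.

1. We show how a stateless model that is right with probability just above one half can run a program on string registers, while protecting both the data and the control state.
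2. We combine this with a table of the machine's behavior, which the agent builds and searches itself, to remove the logarithmic cost of reliability.
3. We show that the threshold $1/2$ is optimal in our setting and that bounded-window reading cannot replace search. Qiao et al. ask for the best agent structure when the transformer has fixed size. Our results answer this for two criteria: the tolerated error rate and the worst-case order of the number of calls.

## 2 Related Work

**Turing completeness of transformers and agents.** Transformers that generate intermediate tokens simulate Turing machines under various assumptions on attention, precision and positional encoding (Pérez et al., 2021; Merrill and Sabharwal, 2024; Jiang et al., 2025). Schuurmans (2023) obtains universality from a fixed model with external memory. Cui et al. (2026) examine the role of context management, and Qiao et al. (2026) construct agents from finite-precision transformers and linear-time tools. These simulations rely on each generated token being the intended one.

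**Long computations with unreliable models.** Meyerson et al. (2025) vote on each step and derive a cost of $\Theta(t\log t)$ calls. Zhao et al. (2026) prove a bound of order $t\gamma^{-2}\log(t/\delta)$ for plurality voting among boundedly many answers with advantage $\gamma$. They also analyze a hard instance in which every step hides an independent random bit. Liu et al. (2026) obtain cost $O(t\log t)$ by repeated checking. These methods treat the steps as black boxes. We use the fact that the steps of a Turing machine repeat.

**Computation with noisy components.** Von Neumann (1956) began the study of noisy circuits, and Pippenger (1985) showed that constant redundancy suffices for almost all Boolean functions. Feige et al. (1994) proved tight bounds for noisy decision trees. The closest work with an unreliable controller is the reliable Turing machine of Çapuni and Gács (2021); Remark 5.2 compares the two results.

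We borrow three ideas. Correcting errors by a random walk that backtracks comes from Feige et al. (1994) and Schulman (1996). Tabulating logarithmically many steps comes from Arlazarov et al. (1970) and Hopcroft et al. (1975). Our rule for advancing three copies of the program counter is modeled on the token ring of Dijkstra (1974).

## 3 Notation, Model, and Basic Assumptions

We write $\operatorname{len}(u)$ for the length of a word and $uv$ for concatenation. A Turing machine $\mathbb T$ may have any fixed number of tapes. As in Qiao et al. (2026), an input $x$ is *stoppable* if $\mathbb T$ halts on it, $t_{\mathbb T}(x)$ is the running time, and the output $\mathbb T(x)$ contains no blanks. We put
$$\tau=t_{\mathbb T}(x)+\operatorname{len}(x)+2 .$$

### 3.1 Agents with a Read-only Input

**Definition 3.1.** An *agent* consists of an initial memory $M_0$, a finite set of commands, deterministic tools $v_d,v_r,v_{\rm end},v_{\rm out}$, and a *policy* $\pi$ that maps prompts to commands. On input $x$, it sets $M=M_0$ and repeats the following round.

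(b1) The read tool forms the prompt $v_d(x,M)$.

(b2) The model is called once and returns a command $a$.

(b3) The write tool replaces $M$ by $v_r(M,a)$.

(b4) If $v_{\rm end}(M)=1$, the agent stops and outputs $v_{\rm out}(M)$.

A round is *right* if $a=\pi(v_d(x,M))$, and *wrong* otherwise.

This is the loop of Qiao et al. (2026, Definition 5.1) with one model call per round and two further changes. First, the input is kept apart from the memory, which starts from a text independent of the input. Second, the stop tool inspects the memory. If it inspected only the model's answer, a single wrong answer could end the run.

### 3.2 Memorization with an Unreliable Model

**Definition 3.2.** A *model of error rate $\varepsilon$* is any random process producing commands such that, for each input, every round is wrong with conditional probability at most $\varepsilon$ given the past.

The errors need not be independent. A wrong command may be chosen with full knowledge of the input and the history.

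**Definition 3.3.** An agent *memorizes $\mathbb T$ at error rate $\varepsilon$ with failure probability $\delta$* if, for every stoppable $x$ and every model of error rate $\varepsilon$, it stops and outputs $\mathbb T(x)$ with probability at least $1-\delta$.

## 4 Limitations of Unreliable Agents

In this section the tools may be arbitrary functions, subject only to the stated restrictions.

### 4.1 No Agent Tolerates Error Rate One Half

The first limit follows from the symmetrization argument for arbitrarily varying channels (Blackwell et al., 1960).

**Theorem 4.1.** *Suppose $\mathbb T(x)\ne\mathbb T(x')$ for two stoppable inputs. Then no agent memorizes $\mathbb T$ at error rate $\varepsilon\ge1/2$ with failure probability $\delta<1/2$.*

*Proof.* Let the model toss a fair coin in each round and return either $\pi(v_d(x,M))$ or $\pi(v_d(x',M))$. Its error rate is at most $1/2$ on both inputs. The sequence of memories has the same distribution on $x$ as on $x'$, and so does the output. On one of the two inputs, the output is therefore correct with probability at most $1/2$. ∎

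### 4.2 Window Agents Need a Logarithmic Overhead

**Definition 4.1.** An agent has *window $w$* if, for every $n$ and every memory $M$, there is a set of at most $w$ positions such that $v_d(x,M)$, for $x\in\{0,1\}^n$, depends only on the letters of $x$ at those positions.

Such an agent may vote, count and compute on the model's answers without error. We use a theorem of Feige et al. (1994). Fix $0<\eta<1/2$, and suppose each query to an input bit is answered wrongly with probability $\eta$, independently. Then an adaptive decision tree that computes the parity of $n$ bits with error at most $1/3$ on every input has depth $\Omega(n\log n)$.

**Theorem 4.2.** *Fix $\varepsilon>0$ and $w\ge1$. Suppose that an agent with window $w$, for every $x\in\{0,1\}^n$ and every model of error rate $\varepsilon$, outputs the parity of $x$ within $N(n)$ calls with probability at least $2/3$. Then $N(n)=\Omega(n\log n)$.*

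*Proof.* Put $\eta=\min\{\varepsilon/w,1/4\}$. In each round, let the model flip each bit in the window independently with probability $\eta$, obtaining $\tilde x$, and return $\pi(v_d(\tilde x,M))$. Its error rate is at most $w\eta\le\varepsilon$. The first $N(n)$ rounds form a noisy decision tree of depth at most $wN(n)$ for parity, and the cited theorem applies. ∎

Parity takes linear time on a Turing machine. Thus window agents cannot, in general, use only $O(\tau)$ calls.

## 5 Memorizing Turing Machines by Search Agents

### 5.1 Definition of a Search Agent

Let $\Gamma$ be a finite alphabet containing the input letters and a separate newline letter $\#$. A *file* is a word $F\in\Gamma^*$. Its first and second lines are $F^{(1)}$ and $F^{(2)}$, where a missing line is empty.

A *template* is a finite concatenation of letters of $\Gamma$, two markers $\vdash,\dashv\ \notin\Gamma$, and variables. The variables stand for the input, a file, or the first or second line of a file. For templates $P$ and $Q$, the *query* $P\sqsubseteq Q$ asks whether $P$ occurs as a contiguous substring of $Q$ after substitution. A *test* is a Boolean combination of queries.

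The markers let queries express prefixes and equality. We write $P\preceq Q$ for ${\vdash}P\sqsubseteq{\vdash}Q$, and $P=Q$ for ${\vdash}P{\dashv}\sqsubseteq{\vdash}Q{\dashv}$.

**Definition 5.1.** A *search agent* is an agent of the following form.

(a1) The memory consists of a fixed number of files, among them $\mathsf C_1$, $\mathsf C_2$ and $\mathsf O$.

(a2) The prompt is the list of yes/no answers to a fixed finite list of queries.

(a3) A command appends one letter to one file, erases the last letter of one file, or does nothing. Erasing from an empty file does nothing.

(a4) The agent stops when the first lines of $\mathsf C_1$ and $\mathsf C_2$ both equal a special letter $\mathtt{stop}$. It then outputs the first line of $\mathsf O$.

All four tools run in linear time, as in Qiao et al. (2026). There are finitely many prompts, and the policy keeps no state between calls.

**Example 5.1.** To copy $x$ into a file $F$, ask whether $F\preceq x$ and, for each letter $\sigma$, whether $F\sigma\preceq x$. Erase a letter if the first answer is no, and otherwise append the letter that fits. Until the copy is complete, a right round brings $F$ one edit closer to $x$, and a wrong round takes it at most one edit further away. The expected number of rounds needed to reach $x$ from the empty file is at most $\operatorname{len}(x)/(1-2\varepsilon)$.

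The example has a single target that cannot be damaged. In a general computation, the target is determined by files that are themselves subject to errors, and so is the decision to move to the next target.

### 5.2 Search Agents Are Turing Complete with Constant Overhead

**Theorem 5.1.** *For every Turing machine $\mathbb T$ there are a constant $C_{\mathbb T}$ and a search agent $A$, specified up to its initial memory, with the following property. Let $0\le\varepsilon<1/2$, $\gamma=1-2\varepsilon$ and $0<\delta<1$. There is an initial memory of length at most $C_{\mathbb T}\gamma^{-1}\ln\frac{2}{\gamma\delta}$ such that, for every input $x$ and every model of error rate $\varepsilon$, the following holds with probability at least $1-\delta$.*

*(1) If $x$ is stoppable, then $A$ outputs $\mathbb T(x)$ after at most*
$$C_{\mathbb T}\,\frac{\tau}{\gamma^2}\left(1+\frac{\ln(1/(\gamma\delta))}{\ln\tau}\right)$$
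*calls.*

*(2) If $x$ is not stoppable, then $A$ never stops.*

*Proof outline.* We first simulate $\mathbb T$ by a program whose instructions assign strings to registers. As in Example 5.1, queries reveal whether a partly written result is correct so far. The program tabulates the effect of $\Theta(\log\tau)$ consecutive steps and then advances by searching the table. It uses $O(\tau/\log\tau)$ instructions and changes $O(\tau)$ letters.

Each register is stored in a file that ends with padding of logarithmic length. Errors must erase all the padding before they can alter the value. The policy repairs padding before doing other work, so the damage behaves like a random walk with negative drift. Three copies of the program counter identify the one file whose padding should be removed so that it can be rewritten.

An instruction then costs $O(\log\tau)$ calls, plus a constant number for each changed letter. For fixed $\varepsilon$ and $\delta$, the total is $O(\tau)$. Appendices A–C give the complete proof. ∎

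Once $\tau\ge1/(\gamma\delta)$, the bound is $O(\tau/\gamma^2)$. Per step, this is the order of a single majority vote with constant confidence, although the guarantee covers the whole run. The order $\tau$ cannot be improved for all machines: returning an $n$-bit input requires $2^n$ different command sequences, and hence $\Omega(n)$ calls.

Since there are finitely many prompts, a fixed transformer can serve as the model.

**Corollary 5.2.** *For the agent of Theorem 5.1 and any temperature $\theta>0$, there is a one-layer, one-head, finite-precision transformer, of the architecture in Qiao et al. (2026), that has error rate at most $1/4$ when one token per call is sampled at temperature $\theta$. In exact arithmetic, the same holds for all weights in a nonempty open set. For fixed $\delta$, each of these transformers therefore yields $\mathbb T(x)$ on every stoppable $x$ in $O(\tau)$ calls with probability at least $1-\delta$.*

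The proof is in Appendix D. Taking $\mathbb T$ to be universal gives one agent and one transformer for all machines, with the machine's description supplied in the input.

**Remark 5.1.** The search tool may also be unreliable. Suppose that its list of answers is corrupted with conditional probability at most $\varepsilon'$, and that the model errs on the prompt it receives with conditional probability at most $\varepsilon$. Together they form a model of error rate $\varepsilon+\varepsilon'$, so Theorem 5.1 applies when this sum is below $1/2$.

**Remark 5.2.** Çapuni and Gács (2021) build a one-tape Turing machine that withstands faults of its own control. Their theorem needs a sufficiently small fault rate and an input encoded according to its length, and its slowdown bound grows faster than any power of $\log t$. Theorem 5.1 allows every rate below $1/2$, takes unencoded input, and has constant slowdown. Their machine, however, uses only local access and allows more general correlations between faults, so neither result implies the other. By Theorem 4.2, agents of Definition 3.1 cannot achieve our bound with local access to the input.

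## 6 Conclusions

The Turing completeness of agents does not depend on a flawless model. With substring search and one-letter edits, any fixed advantage over one half suffices, and the number of calls remains linear in the running time plus the input length. When the input reaches the memory only through the model, no larger error rate is possible, and reading through bounded windows costs a logarithmic factor already for parity.

**Limitations.** We count model calls. Each search takes linear time, so the total time spent in tools may be quadratic. The error bound must hold at every call, which excludes a model that is always wrong on some prompt it meets. The speed-up applies to Turing machines, and we make no such claim for unrelated black-box steps. The constants are large, and we report no experiments. We leave open whether $O(t+n\log n)$ calls suffice when the tools only read and edit bounded windows of the input and the memory.

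## Appendix A: Simulating a Turing Machine by a String Program

Throughout the appendices, implicit constants depend only on $\mathbb T$. Let $\Gamma_0=\Gamma\setminus\{\#\}$. We take $\Gamma_0$ large enough to contain all auxiliary letters introduced below.

If $z$ is the longest common prefix of $u$ and $v$, put
$$\operatorname{dist}(u,v)=\operatorname{len}(u)+\operatorname{len}(v)-2\operatorname{len}(z).$$
This is the least number of appends and erasures that turn $u$ into $v$. The distance between two memories is the sum of the distances between corresponding files.

### A.1 String Programs

A *string program* has finitely many registers, each holding a word in $\Gamma_0^*$, and finitely many instructions. An instruction has a label $\ell\in\Gamma_0\setminus\{\mathtt{stop}\}$ and three parts:

- a register $X_\ell$;
- a test $\varphi_\ell(u)$, whose variables are $u$, the input $x$, and registers other than $X_\ell$;
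- a jump rule, which uses finitely many tests on $x$ and the registers to choose a next label $\ell'\ne\ell$, possibly $\mathtt{stop}$.

A run is *valid* if, whenever an instruction $\ell$ is reached, the set $\{u\in\Gamma_0^*:\varphi_\ell(u)\}$ consists exactly of the prefixes of some word $w$, including the empty word and $w$ itself. The instruction sets $X_\ell$ to $w$ and then applies its jump rule. Its *cost* is the distance between the old and new values of $X_\ell$.

**Lemma A.1.** *For every $\mathbb T$ there are an integer $c\ge1$ and a string program, whose registers include $\mathsf R,\mathsf R',\mathsf U,\mathsf U'$ and $\mathsf O$, with the following property. Let $m_0,m\ge1$ be integers and put $m_b=m_0+bm$. Start with $\mathsf R=\mathsf R'=0^{m_0}$, $\mathsf U=\mathsf U'=0^m$, and all other registers empty. On every input, the run is valid and is divided into stages $b=1,2,\dots$ such that:*

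*(1) Stage $b$ executes $O(2^{cb})$ instructions, of total cost $O(m_b2^{cb})$.*

*(2) Every register is assigned in every stage. During stage $b$, the lengths of $\mathsf R$ and $\mathsf R'$ lie in $\{m_{b-1},m_b\}$.*

*(3) If $x$ is stoppable, the run stops with $\mathsf O=\mathbb T(x)$ no later than a stage $b^*$ satisfying $b^*2^{cb^*}=O(\tau)$ and $b^*=\Omega(\ln\tau)$. Otherwise the run is infinite.*

The registers $\mathsf R$ and $\mathsf U$ play no part in the simulation. They set the length of the padding in Appendix B.

### A.2 Proof of Lemma A.1

**Step 1: A stack machine.** Replace $\mathbb T$ by a machine $\mathbb S$ with a one-way input, a one-way output and a fixed number $d$ of stacks. Each stack initially holds infinitely many copies of a filler letter. In one step, $\mathbb S$ sees its state, the top of each stack, and the next input letter or the end of the input. It may consume that letter, print one letter, and push or pop one letter on each stack.

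Using two stacks per tape, $\mathbb S$ loads $x$, simulates $\mathbb T$ and prints the result. It halts exactly on the stoppable inputs, and does so within $c_0\tau$ steps for a constant $c_0\ge1$. Let $\Sigma_{\mathbb S}$ be the union of its input, output and stack alphabets.

**Step 2: Basic assignments.** Every register $X$ named below has a twin $X'$. To perform $X\leftarrow w$, the program first sets $X'$ to $w$ and then copies $X'$ to $X$. The test defining $w$ may therefore mention $X$. Twins agree between assignments, so the two instructions cost $2\operatorname{dist}(X,w)$ together. This convention also ensures that no instruction jumps to itself. A branch without an assignment is attached to an assignment $X\leftarrow X$.

For templates $P$ and $Q$ with values in $\Gamma_0^*$, the following assignments are valid under the stated conditions.

| New value | Test $\varphi(u)$ | Condition |
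|---|---|---|
| $Q$ | $u\preceq Q$ | none |
| $Q$ without its last letter | $u\preceq Q$ and $u\ne Q$ | $Q$ is nonempty |
| $\operatorname{rest}(P,Q)$, the part of $Q$ after $P$ | $Pu\preceq Q$ | $P\preceq Q$ |

The query $\sigma{\dashv}\sqsubseteq X{\dashv}$ checks the last letter of $X$, and emptiness is also a query. Registers can thus serve as stacks. The program can therefore run any fixed Turing machine with $O(1)$ instructions and $O(1)$ cost per step.

**Step 3: The tables.** Fix $b\ge1$. The register $\mathsf D$ will list all words of $\Sigma_{\mathbb S}^b$, separated by commas. For $u\in\Sigma_{\mathbb S}^*$, we then have $u\sqsubseteq\mathsf D$ exactly when $\operatorname{len}(u)\le b$.

A *situation* is a comma-separated word $q,y,h_1,\dots,h_d$. Here $q$ is a state, $y$ is a word of at most $b$ input letters, and each $h_j$ is a word of between $b$ and $2b$ stack letters. Run $\mathbb S$ from state $q$, with remaining input $y$ and with $h_j$ on top of stack $j$, for $b$ steps or until it halts. This produces $d+3$ results:

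- the new state;
- the consumed part of $y$;
- the printed word;
- the $d$ words that replace $h_1,\dots,h_d$, each of length at most $3b$.

These steps inspect at most $b$ letters of the input and at most the top $b$ original letters of each stack. The results are therefore correct for every configuration with this state and these stack tops, provided $y$ is the next $b$ input letters, or the whole remaining input if that is shorter.

The register $\mathsf L$ will be a concatenation of *entries* $\langle\,\text{key}:\text{value}\,\rangle$ with distinct keys. The brackets and the colon occur in no key or value. Initially $\mathsf L$ has one entry for each situation and each of its results. The key is a tag letter naming the result, followed by the situation.

A fixed Turing machine computes $\mathsf D$ and the initial $\mathsf L$ from a word of length $b$ in time $2^{O(b)}$. Choose $c$ so that this time is $O(2^{cb})$. The tables provide two more valid assignments.

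- Suppose $P\preceq Q$ and $Q\in\Sigma_{\mathbb S}^*$. Let $\operatorname{next}(P,Q)$ be the first $b$ letters of $\operatorname{rest}(P,Q)$, or all of them if there are fewer. Its test is "$Pu\preceq Q$ and $u\sqsubseteq\mathsf D$".
- Suppose $P$ is a key in $\mathsf L$. Let $\operatorname{find}(P)$ be the corresponding value. Its test is "$\langle P{:}u\sqsubseteq\mathsf L$ and the letter $\rangle$ does not occur in $u$". This is valid because $\langle P{:}$ occurs exactly once in $\mathsf L$.

**Step 4: Representing a configuration.** The register $\mathsf Z$ holds the state, $\mathsf Y$ the consumed prefix of $x$, and $\mathsf O$ the output so far.

The top of stack $j$ is a buffer $\mathsf H_j$ of between $b$ and $2b$ letters, with the topmost letter on the right. Below it lies a linked list of $b$-letter blocks, and below that only fillers. The register $\mathsf N_j$ holds the address of the top block, or is empty if the list is empty. A block with address $p$ is stored in $\mathsf L$ under the key $\alpha_jp$. The address of the block beneath it is stored under $\beta_jp$. Here $\alpha_j$ and $\beta_j$ are new tag letters.

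**Step 5: Stage $b$.** The stage begins with $\mathsf R\leftarrow\mathsf R\mathsf U$ and $\mathsf U\leftarrow\mathsf U$. It appends one filler to a register $\mathsf E$, which then holds $b$ fillers, and it empties all remaining registers. This gives (2).

Next it builds $\mathsf D$ and $\mathsf L$, using separate scratch registers. It sets $\mathsf Z$ to the initial state and each $\mathsf H_j$ to $\mathsf E$. A binary counter $\mathsf I$ then runs through all words of length $cb$. For each value of $\mathsf I$, the program does the following.

1. Set $\mathsf V\leftarrow\operatorname{next}(\mathsf Y,x)$. Store the situation formed from $\mathsf Z,\mathsf V,\mathsf H_1,\dots,\mathsf H_d$ in a register $\mathsf K$.
2. Retrieve the $d+3$ results for $\mathsf K$ with $\operatorname{find}$. Replace $\mathsf Z$ and the $\mathsf H_j$, append the consumed word to $\mathsf Y$, and append the printed word to $\mathsf O$. If the state is halting, jump to $\mathtt{stop}$.
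3. Restore the length of each buffer as follows.
   - If $\operatorname{len}(\mathsf H_j)\le b$, fetch a block. When $\mathsf N_j$ is empty, set $\mathsf V\leftarrow\mathsf E$. Otherwise set $\mathsf V\leftarrow\operatorname{find}(\alpha_j\mathsf N_j)$ and $\mathsf N_j\leftarrow\operatorname{find}(\beta_j\mathsf N_j)$. Then set $\mathsf H_j\leftarrow\mathsf V\mathsf H_j$.
   - Otherwise set $\mathsf V\leftarrow\operatorname{next}(\text{empty},\mathsf H_j)$ and $\mathsf W\leftarrow\operatorname{rest}(\mathsf V,\mathsf H_j)$. If $\operatorname{len}(\mathsf W)>b$, store a block: append $\langle\alpha_j\mathsf I{:}\mathsf V\rangle\langle\beta_j\mathsf I{:}\mathsf N_j\rangle$ to $\mathsf L$, and set $\mathsf N_j\leftarrow\mathsf I$ and $\mathsf H_j\leftarrow\mathsf W$.

The length comparisons are queries to $\mathsf D$. After part 3, each buffer again has between $b$ and $2b$ letters. Keys remain distinct because each stack stores at most one block for each value of $\mathsf I$. Hence every assignment is valid, and each iteration advances $\mathbb S$ by $b$ steps unless it halts. When the counter is exhausted, stage $b+1$ begins.

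**Step 6: Cost.** Building the tables takes $O(2^{cb})$ instructions and cost. So do all increments of the counter together, since an increment touches only the trailing ones and one further digit.

Apart from the counter, an iteration has $O(1)$ instructions. Each either rewrites a word of length $O(b)$ or appends $O(b)$ letters. Thus the work after the opening assignments costs $O(b2^{cb})$. The same bound covers emptying these registers at the start of the next stage. Updating $\mathsf R$, $\mathsf U$ and $\mathsf E$ costs $O(m)$. Since $b\le m_b$ and $m\le m_b$, this proves (1).

Stage $b$ simulates up to $b2^{cb}$ steps from the initial configuration. For stoppable $x$, let $b^*$ be the least $b\ge1$ with $b2^{cb}\ge c_0\tau$. Consecutive values of $b2^{cb}$ differ by a factor of at most $2^{c+1}$, so (3) follows. ∎

## Appendix B: Executing a String Program in the Presence of Errors

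Fix the program of Lemma A.1. The agent has one file for each register, with the same name, and three control files $\mathsf C_1,\mathsf C_2,\mathsf C_3$. No probability is used in this appendix.

### B.1 Records and Moves

If a file contains at least two letters $\#$, its *record* is the pair $(v,r)$ of its first two lines. We call $v$ the *value* and $r$ the *seal*. Any other file has record $\bot$. The intended content of a file with record $(v,r)$ is
$$[v,r]=v\,\#\,r\,\#\,r\,r .$$
The second line thus specifies the padding that protects the first two lines.

A file is *firm* if it has a record $(v,r)$ and begins with $v\#r\#r$. Otherwise it is *weak*. The definition of distance gives
$$
\begin{aligned}
\operatorname{dist}(F,[v,r])\le\operatorname{len}(r)&\ \Longrightarrow\ F\text{ is firm with record }(v,r),\\
\operatorname{dist}(F,[v,r])\le2\operatorname{len}(r)&\ \Longrightarrow\ F\text{ has record }(v,r).
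\end{aligned}
\tag{1}
$$

In the initial memory, a register with initial value $v$ is stored as $[v,0^{m_0}]$. Each control file is $[\ell_0,0^{m_0}]$, where $\ell_0$ is the first label.

Now fix an input and consider the error-free run of the program. Suppose an executed instruction $\ell$ has result $w$ and next label $\ell'$. We split it into four *moves*:

1. $X_\ell$ receives the record $(w,r)$. Here $r$ is the value of $\mathsf R$, except that it is the value of $\mathsf R'$ when $X_\ell=\mathsf R$.
2. $\mathsf C_1$ receives the record $(\ell',\mathsf R)$, using the value of $\mathsf R$ after the first move.
3. $\mathsf C_2$ receives the record of $\mathsf C_1$.
4. $\mathsf C_3$ receives the record of $\mathsf C_1$.

The record $(w,r)$ depends only on $x$ and on registers other than $X_\ell$. We omit the first move if $X_\ell$ already has this record. We omit the fourth if $\ell'=\mathtt{stop}$; the third is then the *final move*.

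Number the moves of the whole run $i=1,2,\dots$. Let $F_i$ be the file changed by move $i$. Let $\omega_i$ assign to each file its record after move $i$, and let $G_i$ be the memory in which every file has the intended content for that record. Write $\omega_0$ and $G_0$ for the initial records and memory. Every move changes a record, because $\ell'\ne\ell$, and consecutive moves concern different files.

### B.2 The Policy

The policy first *selects* a file and a new record for it. Let $\kappa_j$ be the current record of $\mathsf C_j$, and read each register from the first line of its file.

**(S1)** Suppose $\kappa_2=\kappa_3$ and their value is a label $\ell$. Let $(w,r)$ be the record that instruction $\ell$ prescribes. If $X_\ell$ does not have this record, select $X_\ell$ and $(w,r)$. Otherwise evaluate the jump rule to obtain $\ell'$. If $\kappa_1\ne(\ell',\mathsf R)$, select $\mathsf C_1$ and $(\ell',\mathsf R)$. Otherwise select $\mathsf C_2$ and $\kappa_1$.

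**(S2)** If $\kappa_2\ne\kappa_3$ and $\kappa_1\ne\kappa_2$, select $\mathsf C_2$ and $\kappa_1$.

**(S3)** If $\kappa_2\ne\kappa_3$ and $\kappa_1=\kappa_2$, select $\mathsf C_3$ and $\kappa_1$.

The next lemma says that no incorrect record in the file being rewritten can mislead the selection.

**Lemma B.1.** *Suppose every file other than $F_i$ has the record given by $\omega_i$. If $F_i$ does not have record $\omega_i(F_i)$, the selection is move $i$. If it does, and move $i$ is not final, the selection is move $i+1$.*

*Proof.* For the first claim, let move $i$ belong to instruction $\ell$.

- If $F_i=X_\ell$, then (S1) applies with label $\ell$. It obtains the correct $(w,r)$ from the other registers and selects $X_\ell$.
- If $F_i=\mathsf C_1$, then (S1) applies with label $\ell$ and finds that $X_\ell$ already has record $(w,r)$. It obtains the correct $\ell'$ and selects $\mathsf C_1$.
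- If $F_i=\mathsf C_2$, then $\kappa_1$ is the new control record, $\kappa_3$ is the old one, and $\kappa_2\ne\kappa_1$. When $\kappa_2=\kappa_3$, the last case of (S1) selects $\mathsf C_2$. Otherwise (S2) does.
- If $F_i=\mathsf C_3$, then $\kappa_1=\kappa_2\ne\kappa_3$, and (S3) applies.

The second claim is the first claim for $i+1$, since $\omega_i$ and $\omega_{i+1}$ differ exactly at $F_{i+1}$. ∎

After the selection, the policy gives each file a *target* and designates one file as *last*.

**(T1)** If some file other than the selected one is weak, the first such file is designated last. Every file, including the selected one, has the intended content of its current record as its target.

**(T2)** Otherwise the selected file is designated last, and its target is the intended content of its new record. Every other file has the intended content of its current record as its target.

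Order the files in a fixed way, with the designated file moved to the end. The policy edits the first file that differs from its target. It appends the next letter if the file is a prefix of its target, and otherwise it erases a letter. Either edit reduces the distance to the target by one.

**Lemma B.2.** *There are a finite list of queries and a function $\pi$ of their answers that produce this command in each of the situations of Lemma B.1. They depend only on the program.*

*Proof.* A file $F$ has a record exactly when $F^{(1)}\#F^{(2)}\#\preceq F$. It is firm exactly when $F^{(1)}\#F^{(2)}\#F^{(2)}\preceq F$. Equality of records, identification of labels, and jump rules are tests on first and second lines. If a target is a template $Q$, the queries $F\preceq Q$ and $F\sigma\preceq Q$, for $\sigma\in\Gamma$, determine whether an edit is needed and which one.

It remains to handle the record $(w,r)$ in (S1). Here $r$ is a template, but $w$ is specified by $\varphi_\ell$. In the situations of Lemma B.1, the registers mentioned by $\varphi_\ell$ have their correct values, so $\varphi_\ell$ defines the prefixes of $w$. Hence $F^{(1)}=w$ is equivalent to
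$$\varphi_\ell(F^{(1)})\wedge\bigwedge_{\sigma\in\Gamma_0}\neg\varphi_\ell(F^{(1)}\sigma).$$
This lets us test whether $F$ has record $(w,r)$. The edit toward $[w,r]$ is found as follows.

- Suppose $F$ contains no $\#$. Then $F$ is a prefix of the target exactly when $\varphi_\ell(F)$ holds. In that case the next letter is the unique $\sigma\in\Gamma_0$ with $\varphi_\ell(F\sigma)$, or $\#$ if there is none.
- Suppose $F$ contains $\#$. If $F^{(1)}\ne w$, then $F$ is not a prefix of the target. If $F^{(1)}=w$, the target is the template $F^{(1)}\#r\#rr$.

These rules use finitely many queries. On lists of answers for which they specify no unique command, let $\pi$ do nothing. ∎

### B.3 Completing One Move

Time $s$ means the moment after round $s$. The memory is *ready for move $i$* if every file other than $F_i$ agrees with $G_i$ and $F_i$ has its old record $\omega_{i-1}(F_i)$. The initial memory is ready for move 1.

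Epoch 1 starts at time $0$, and epoch $i+1$ starts when epoch $i$ ends. Epoch $i$ ends as soon as the agent stops or, if move $i$ is not final, as soon as every file other than $F_{i+1}$ agrees with $G_i$. The *excess* of an interval of rounds is its number of wrong rounds minus its number of right rounds.

**Lemma B.3.** *Let $h>0$, and suppose every seal in $\omega_i$ has length between $4h$ and $6h$. Suppose epoch $i$ starts with the memory ready for move $i$. Consider an initial part of the epoch in which every interval has excess at most $h$. In this part:*

*(1) Every right round decreases $\operatorname{dist}(M,G_i)$ by one.*

*(2) Every file other than $F_i$ always has the record given by $\omega_i$.*

*(3) If the epoch ends and move $i$ is not final, then the agent has not stopped and the memory is ready for move $i+1$. If the epoch ends and move $i$ is final, the output is $\mathbb T(x)$.*

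*Proof.* Put $\Delta=\operatorname{dist}(M,G_i)$, and let $\Delta^\circ$ be the contribution of the files other than $F_i$. Initially $\Delta^\circ=0$. A wrong round increases each of these quantities by at most one.

Write $\omega_i(F_i)=(v,r)$. Let $s^*$ be the first time in the epoch at which $F_i$ begins with $v\#r\#r$, with $s^*=\infty$ if this never happens. Since $F_i$ starts with a different record, $s^*$ is later than the start of the epoch.

**Step 1: Up to time $s^*$, we have $\Delta^\circ\le h$.** We argue by induction on time. Consider a round that starts before $s^*$ with $\Delta^\circ\le h$. By (1), every file other than $F_i$ is firm and has its correct record. There are two cases.

- If $F_i$ does not have record $(v,r)$, the selection is move $i$ by Lemma B.1, and (T2) applies.
- If $F_i$ has record $(v,r)$, then move $i$ is not final, since otherwise the agent would already have stopped. The selected file is $F_{i+1}\ne F_i$. As the time is before $s^*$, the file $F_i$ is weak, and it is the only weak file. Thus (T1) applies.

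In both cases the targets are the files of $G_i$, and $F_i$ is last and differs from its target. A right round therefore decreases $\Delta$. It also decreases $\Delta^\circ$ if $\Delta^\circ>0$, and leaves $\Delta^\circ=0$ otherwise.

Consequently, whenever $\Delta^\circ$ is positive, it is at most the excess of the rounds since it was last zero. That excess is at most $h$, which completes the induction.

**Step 2: From time $s^*$ on, we have $\Delta\le8h$.** If $s^*$ is reached, move $i$ is not final: in the final move the agent stops no later than when the record $(v,r)$ first appears. A file acquires a given prefix only when the last letter of that prefix is appended. Hence $F_i$ equals $v\#r\#r$ at time $s^*$, and at that time
$$\Delta\le h+\operatorname{len}(r)\le7h .$$

Consider a later round of the epoch that starts with $\Delta\le8h$. All seals have length at least $4h$, so (1) shows that all records agree with $\omega_i$. The selection is therefore move $i+1$. Since the epoch has not ended, some file other than $F_{i+1}$ differs from $G_i$.

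Under (T1), all targets are those of $G_i$. Under (T2), this holds for all files except $F_{i+1}$, which is last and so is not edited. In either case a right round decreases $\Delta$. Thus $\Delta$ is at most $7h$ plus the excess since $s^*$, and hence at most $8h$. This completes the induction. Steps 1 and 2 prove claims (1) and (2).

**Step 3: The end of the epoch.** Suppose move $i$ is not final. If $F_i\ne\mathsf C_2$, then claim (2) shows that the value of $\mathsf C_2$ is not $\mathtt{stop}$. If $F_i=\mathsf C_2$, it shows the same for $\mathsf C_1$. So the agent does not stop. When the epoch ends, $F_{i+1}$ has record $\omega_i(F_{i+1})$ by claim (2). All other files agree with $G_i$, and hence with $G_{i+1}$. The memory is ready for move $i+1$.

If move $i$ is final, the epoch ends only when the agent stops. By claim (2) and Lemma A.1(3), the first line of $\mathsf O$ is then $\mathbb T(x)$. ∎

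## Appendix C: Proof of Theorem 5.1

Use the files, queries and policy of Appendix B. Only the integers $m_0$ and $m$, which determine the initial memory, remain to be chosen.

**Step 1: The distance to be covered.** By Lemma A.1(2), every seal prescribed in stage $b$ has length $m_{b-1}$ or $m_b$, and every file is assigned a record in each stage. Hence, for every move $i$ of stage $b$, all seals in $\omega_i$ have length between $m_b-2m$ and $m_b$. We will choose $m_0\ge6m$. These lengths then lie in $[4h_b,6h_b]$, where
$$h_b=m_b/6 .$$

For any two records,
$$\operatorname{dist}([v,r],[v',r'])\le\operatorname{dist}(v,v')+3\operatorname{len}(r)+3\operatorname{len}(r')+4 .$$
Each instruction gives at most four moves. Summing Lemma A.1(1) over the stages, we obtain a constant $c_1\ge1$, independent of $m_0$ and $m$, such that
$$\sum_{\text{moves }i\text{ in stages }\le b}\operatorname{dist}(G_{i-1},G_i)\le\Lambda_b:=c_1m_b2^{cb}. \tag{2}$$
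Now set
$$m=\left\lceil\frac{6(c+1)}{\gamma}\right\rceil,\qquad
m_0=6m+\left\lceil\frac6\gamma\ln\frac{36c_1}{\gamma^2\delta}\right\rceil,\qquad
t_b=\left\lceil\frac{4\Lambda_b}{\gamma}\right\rceil .$$
The initial memory has length $O(m_0)=O(\gamma^{-1}\ln\frac2{\gamma\delta})$, as required.

**Step 2: The errors.** Let $\xi_s=1$ if round $s$ is wrong and $\xi_s=-1$ if it is right. After the agent stops, put $\xi_s=-1$. Let $S_t=\xi_1+\dots+\xi_t$.

The conditional mean of $\xi_s$ is at most $-\gamma$. By Hoeffding's lemma, for every $\lambda\ge0$,
$$\mathbb E\big[e^{\lambda\xi_s}\mid\text{past}\big]\le e^{-\lambda\gamma+\lambda^2/2}. \tag{3}$$
Let $\mathcal E_b$ be the event that both of the following hold:

(i) $S_t-S_s\le h_b$ whenever $0\le s<t\le t_b$;

(ii) $-S_{t_b}>\Lambda_b$.

Taking $\lambda=2\gamma$ in (3) shows that $e^{2\gamma(S_t-S_s)}$, for $t\ge s$, is a nonnegative supermartingale starting at $1$. By the maximal inequality and a union bound over $s$, condition (i) fails with probability at most $t_be^{-\gamma m_b/3}$.

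Taking $\lambda=\gamma/2$ and applying Markov's inequality gives $\Pr(S_t\ge-\gamma t/2)\le e^{-\gamma^2t/8}$. Since $\Lambda_b\le\gamma t_b/4$, condition (ii) fails with probability at most $e^{-\gamma\Lambda_b/2}\le e^{-\gamma m_b/3}$.

We have $t_b+1\le6\Lambda_b/\gamma$ and $m_b\le(6/\gamma)e^{\gamma m_b/6}$. Therefore
$$\Pr(\mathcal E_b\text{ fails})\le(t_b+1)e^{-\gamma m_b/3}\le\frac{36c_1}{\gamma^2}\,2^{cb}e^{-\gamma m_b/6}\le\delta\,2^{-b}.$$
With probability at least $1-\delta$, all the events $\mathcal E_b$ hold. Assume this from now on.

**Step 3: Stage $b$ ends by round $t_b$.** During epoch $i$, define the progress
$$\Psi=\sum_{j\le i}\operatorname{dist}(G_{j-1},G_j)-\operatorname{dist}(M,G_i).$$
Initially $\Psi=0$. By the triangle inequality, passing from one epoch to the next does not decrease $\Psi$. While Lemma B.3 applies, a right round increases $\Psi$ by one and a wrong round decreases it by at most one. If the lemma has applied up to a time $t$ in an epoch of stage $b$, then (2) gives
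$$-S_t\le\Psi\le\Lambda_b. \tag{4}$$

We show by induction over the stages of the run that Lemma B.3 applies throughout every epoch of stage $b$, and that these epochs end by round $t_b$. Suppose this holds for the earlier stages. Then stage $b$ starts no later than round $t_b$, with the memory ready for its first move.

By Step 1 and condition (i), Lemma B.3 applies with $h=h_b$ to the successive epochs of stage $b$, up to round $t_b$. Its claim (3) supplies readiness for each next move. If the stage were unfinished at time $t_b$, then (4) would contradict condition (ii). This completes the induction.

**Step 4: Conclusion.** If $x$ is not stoppable, there are infinitely many epochs and no final move. By Lemma B.3(3), the agent never stops.

If $x$ is stoppable, the agent outputs $\mathbb T(x)$ by round $t_{b^*}$. Our choice of parameters gives
$$t_{b^*}=O\!\left(\gamma^{-1}m_{b^*}2^{cb^*}\right)
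=O\!\left(\frac{b^*2^{cb^*}}{\gamma^2}\left(1+\frac{\ln(1/(\gamma\delta))}{b^*}\right)\right).$$
By Lemma A.1(3), $b^*2^{cb^*}=O(\tau)$ and $b^*=\Omega(\ln\tau)$. The stated bound follows. ∎

## Appendix D: Proof of Corollary 5.2

Repeat queries if necessary so that their number $N$ is a power of ten. Encode a list of answers $y\in\{0,1\}^N$ by the $N$ tokens $(j,y_j)$. The vocabulary $\Sigma$ consists of these $2N$ possible tokens and one token per command. Any other sampled token, including the end-of-output token, is read as the command that does nothing.

Embed the answer tokens as one-hot vectors in a first block of coordinates. Set the query and key matrices to zero, so that attention is uniform and the positional encoding has no effect. Let the value matrix copy the first block to a second block, multiplied by $N$. At the last position, the second block is then the indicator vector $z$ of the tokens in the prompt.

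For each $y'\in\{0,1\}^N$, give the feedforward network a unit
$$\operatorname{ReLU}\Big(\sum_{j=1}^N z_{(j,y'_j)}-N+1\Big).$$
This unit equals $1$ if $y'=y$ and $0$ otherwise. Send it to the coordinate of $\pi(y')$ in a third block. The output layer multiplies that block by an integer $g\ge\theta\ln(8|\Sigma|)$.

The right command now has logit $g$, and the other $|\Sigma|$ output tokens have logit $0$. Sampling at temperature $\theta$ is wrong with probability at most $|\Sigma|e^{-g/\theta}\le1/8$.

Every number on which these logits depend is a multiple of $1/N$, and all numbers in the computation are bounded by a constant. A sufficiently large fixed decimal precision therefore gives exactly the same logits.

In exact arithmetic, the probability of the right command on each of the finitely many prompts is continuous in the weights. It remains at least $3/4$ on an open neighborhood of the weights just constructed. Theorem 5.1 with $\varepsilon=1/4$ applies to all these transformers. ∎
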